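\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,mathtools,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Gel}{G}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Sp}{\mathbb{S}_{+}}
\newcommand{\Dp}{\mathbb{D}_{+}}
\newcommand{\Sone}{\mathbb{S}_{1}}
\newcommand{\Stwo}{\mathbb{S}_{2}}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\nF}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[An Elementary Proof for the Robust Factor Model Algorithm]{An Elementary Convergence Proof for the Saddle Point Algorithm in Robust Factor Model Problems}
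\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the saddle point algorithm of Khodakaramzadeh, Shafiee, Gleizer, and Mohajerin Esfahani for the robust factor model problem and give a short, self-contained proof of its guarantees. The deepest ingredient of the original analysis is a Kurdyka--{\L}ojasiewicz theorem for cone-reducible sets, which yields linear convergence of the inner Dykstra projection under a relative interior assumption. We replace it with one matrix identity. The assumption then disappears, and the rate becomes explicit and depends only on the spectral norm of the input. The saddle point reformulation follows from one separating hyperplane, and the outer error bound from the classical telescoping sum. We also give short derivations of the linear minimization oracles for the Frobenius, Kullback--Leibler, and Gelbrich balls.
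\end{abstract}

\maketitle

\section{Introduction}

A factor model explains a random vector $\xi\in\mathbb{R}^n$ by a few latent variables and a noise term with independent coordinates. In terms of covariances, it asks for a decomposition $\Sigma=L+D$, where $L$ has low rank and belongs to the cone $\Sp$ of positive semidefinite (PSD) matrices, and $D$ belongs to the cone $\Dp$ of nonnegative diagonal matrices. Data provide only an estimate $\hS\succeq0$ of $\Sigma$. Given a distance function $\mathrm{d}$ and a radius $\varepsilon$, one therefore forms the ball $\B\coloneqq\{\Sigma\succeq0:\mathrm{d}(\Sigma,\hS)\le\varepsilon\}$ and solves the \emph{robust factor model} problem
\begin{equation}\label{eq:primal}
J^\star\coloneqq\min\big\{\Tr(L):\ L\in\Sp,\ D\in\Dp,\ L+D\in\B\big\}.
\end{equation}
Ciccone, Ferrante, and Zorzi \cite{CFZ} studied this problem for the Kullback--Leibler (KL) divergence. Khodakaramzadeh et al.\ \cite{KSGM} treat a generic distance, accessed through the linear minimization oracle (LMO)
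\begin{equation}\label{eq:lmo}
O(\Lambda)\in\arg\min_{\Sigma\in\B}\ip{\Lambda}{\Sigma}.
\end{equation}
Their main result is a convergence guarantee in three parts \cite[Propositions 2.1, 2.3, and 2.6]{KSGM}. Problem \eqref{eq:primal} has a saddle point reformulation, projected ascent with the LMO solves it with error $\mathcal{O}(1/\sqrt T)$, and Dykstra's algorithm computes the required projection at a linear rate when its input satisfies a relative interior condition. We prove all three parts. Throughout, $\B$ may be any nonempty compact convex subset of $\Sp$, which is the setting implicit in \cite{KSGM}.

Most of the difficulty lies in the third part. Dykstra's algorithm converges \cite{BD}, and it is block minimization of a dual objective \cite{Han,GM}, but neither fact gives a linear rate. The rate in \cite{KSGM} is imported from Wang and Pong \cite[Theorem 5.3]{WP}. Their proof passes through cone reducibility, a calmness estimate for normal cones, and the Kurdyka--{\L}ojasiewicz exponent of the dual objective.

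The projection is also an inequality-constrained version of the nearest correlation matrix problem \cite{Hig,Mal}; see \cite{NP} for a recent survey. For that problem, Qi and Sun \cite{QS} showed that the generalized Hessians of the dual objective are positive definite at the solution, with no strict complementarity assumption. Gao and Sun \cite{GS} treat inequality constraints under constraint nondegeneracy. These works already suggest that the relative interior condition is dispensable, and our key estimate is a quantitative form of the nondegeneracy they exploit. Their analysis, however, is local and relies on generalized derivatives of the projection onto $\Sp$. Ours uses no such derivatives and applies from the first iteration. We are not aware of an earlier proof of this kind.

The contributions of this note are the following.
\begin{enumerate}[label=(\roman*),itemsep=1mm,leftmargin=8mm]
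\item \textbf{Saddle point by separation.} One separating hyperplane gives both strong duality and the existence of a saddle point, even if every matrix in $\B$ is singular (Proposition~\ref{prop:saddle}).
\item \textbf{Elementary convergence analysis.} The main simplification is a direct proof that Dykstra's iteration contracts, for every input and with an explicit ratio (Proposition~\ref{prop:dykstra}). For the outer loop (Proposition~\ref{prop:outer}) we write out the classical subgradient computation \cite[Section 3.2]{Ber}, for which we claim no novelty.
\item \textbf{Special LMOs.} The three oracles of \cite{KSGM} and their Lipschitz constants follow from one chain of inequalities and short computations, with some improved constants (Section~\ref{sec:lmo}). The proof of the main result does not use this part.
\end{enumerate}
Some statements in \cite{KSGM} need a qualification in boundary cases. We state the corrected versions and give counterexamples in Section~\ref{sec:ex}. The proofs are collected in Appendix~\ref{app}.

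\medskip
\noindent\textbf{Notation.} Matrices are real and $n\times n$, and $\ip AB\coloneqq\Tr(A^\top B)$. We write $\|A\|$, $\nF A$, and $\|A\|_*$ for the spectral, Frobenius, and nuclear norms, and $\Diag(A)$ for the diagonal part of $A$. For symmetric $A$, the matrix $A_+$ is obtained by replacing the negative eigenvalues with zero. It is the nearest PSD matrix to $A$, and we have $A=A_+-(-A)_+$ and $A_+(-A)_+=0$. The Frobenius projection onto a closed convex set $\mathbb{A}$ is $\Pi_{\mathbb A}$. Recall that $U=\Pi_{\mathbb A}[A]$ if and only if $U\in\mathbb A$ and $\ip{A-U}{V-U}\le0$ for all $V\in\mathbb A$. Adding two such inequalities shows that, for $U=\Pi_{\mathbb A}[A]$ and $V=\Pi_{\mathbb A}[B]$,
\begin{equation}\label{eq:firm}
\nF{U-V}^2+\nF{(A-U)-(B-V)}^2\le\nF{A-B}^2 .
\end{equation}

\section{Saddle Point Reformulation and Convergence of the Algorithm}

\subsection{Saddle point characterization}
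In the space of symmetric matrices, define
\[
\Sone\coloneqq\{\Lambda:\Lambda_{ii}\le0\text{ for all }i\},\qquad
\Stwo\coloneqq\{\Lambda:\Lambda\preceq I\},\qquad
\K\coloneqq\Sone\cap\Stwo .
\]
Let $g(\Lambda)\coloneqq\min_{\Sigma\in\B}\ip\Lambda\Sigma$ and $\Lip\coloneqq\max_{\Sigma\in\B}\nF\Sigma$. As a minimum of $\Lip$-Lipschitz functions, the dual function $g$ is $\Lip$-Lipschitz.

\begin{proposition}[Saddle point reformulation]\label{prop:saddle}
We have
\begin{equation}\label{eq:maxmin}
J^\star=\max_{\Lambda\in\K}\,\min_{\Sigma\in\B}\ip\Lambda\Sigma .
\end{equation}
Moreover, a saddle point exists: there is a pair $(\Lambda^\star,\Sigma^\star)\in\K\times\B$ such that
\begin{equation}\label{eq:saddle}
\ip{\Lambda}{\Sigma^\star}\le J^\star\le\ip{\Lambda^\star}{\Sigma}\qquad\text{for all }\Lambda\in\K,\ \Sigma\in\B .
\end{equation}
\end{proposition}

Every saddle point of \eqref{eq:maxmin} has value $\ip{\Lambda^\star}{\Sigma^\star}=J^\star$, and hence satisfies \eqref{eq:saddle}.

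\subsection{First-order algorithm and Dykstra projection}
Given a stepsize $\delta>0$ and a symmetric matrix $\Lambda_1$, the algorithm of \cite{KSGM} is
\begin{equation}\label{eq:alg}
\Sigma_t=O(\Lambda_t),\qquad
\Lambda_{t+1}=\Pi_\K[\Lambda_t+\delta\Sigma_t],\qquad
\overline\Lambda_T=\frac1T\sum_{t=1}^T\Lambda_t,\qquad
\overline\Sigma_T=O(\overline\Lambda_T).
\end{equation}

\begin{proposition}[Outer convergence]\label{prop:outer}
For every symmetric $\Lambda_1$, every saddle point $(\Lambda^\star,\Sigma^\star)$, and every $T\ge1$,
\begin{equation}\label{eq:bound}
-\frac{\Lip}{T}\nF{\Lambda_1-\Pi_\K[\Lambda_1]}
\le\ip{\Lambda^\star}{\Sigma^\star}-\ip{\overline\Lambda_T}{\overline\Sigma_T}
\le\frac{\nF{\Lambda_1-\Lambda^\star}^2}{2\delta T}+\frac\delta2\Lip^2 .
\end{equation}
\end{proposition}

\begin{remark}[Initial condition]
The upper bound is that of \cite[Proposition 2.3]{KSGM}. The lower bound is stated there as $0$. This agrees with \eqref{eq:bound} when $\Lambda_1\in\K$, as in the experiments of \cite{KSGM}, and can fail otherwise (Section~\ref{sec:ex}).
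\end{remark}

To compute $\Pi_\K[M]$ for a symmetric matrix $M$, Dykstra's algorithm starts from $U_2^0=M$ and $Z_1^0=Z_2^0=0$, and repeats the cycle
\begin{equation}\label{eq:dykstra}
\begin{aligned}
U_1^k&=\Pi_{\Sone}[U_2^{k-1}+Z_1^{k-1}],&\qquad Z_1^k&=U_2^{k-1}+Z_1^{k-1}-U_1^k,\\
U_2^k&=\Pi_{\Stwo}[U_1^{k}+Z_2^{k-1}],&\qquad Z_2^k&=U_1^{k}+Z_2^{k-1}-U_2^k .
\end{aligned}
\end{equation}
Linear convergence is shown in \cite[Proposition 2.6]{KSGM} when $M-\Pi_\K[M]$ lies in the relative interior of the normal cone of $\K$ at $\Pi_\K[M]$. The next result makes no such assumption.

\begin{proposition}[Linear convergence for every input]\label{prop:dykstra}
Let $M$ be symmetric, and put $U\coloneqq\Pi_\K[M]$ and $\kappa\coloneqq1+3\|M\|$. For every $k\ge1$,
\begin{equation}\label{eq:rate}
\max\big\{\nF{U_2^k-U}^2,\ \nF{U_1^{k+1}-U}^2\big\}\le(1-\kappa^{-2})^{k-1}\,\nF{\Diag(M)_+}^2 .
\end{equation}
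If \eqref{eq:dykstra} starts instead from arbitrary symmetric matrices with $U_2^0+Z_1^0+Z_2^0=M$, then \eqref{eq:rate} holds for $k\ge2$ with exponent $k-2$.
\end{proposition}

\begin{remark}[Source of the contraction]
By \eqref{eq:firm}, each cycle reduces the squared error of $Z_1^k$ by at least $\nF{U_2^k-U}^2$. It therefore suffices to bound the error of $Z_1^k$ by a multiple of $\nF{U_2^k-U}$. Complementarity gives such a bound for the product of this error with $I-U$. The error is diagonal and the diagonal entries of $I-U$ are at least $1$, so the multiplication cannot shrink it.
\end{remark}

\section{Special Cases of the Oracle}\label{sec:lmo}

We now recover the oracles and Lipschitz bounds of \cite[Propositions 3.1, 3.2, and 3.4]{KSGM}. Let $\varepsilon>0$ and fix a symmetric $\Lambda\ne0$; otherwise $\hS$ solves \eqref{eq:lmo}. Each ball has the form $\B=\{\Sigma\succeq0:c(\Sigma)\le r\}$ with $c\ge0$ and $c(\hS)=0$. For $\gamma>0$, define the concave function
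\begin{equation}\label{eq:q}
q(\gamma)\coloneqq\inf_{\Sigma\succeq0}\ \ip\Lambda\Sigma+\gamma\big(c(\Sigma)-r\big).
\end{equation}
The following lemma combines Lagrangian sufficiency with the usual multiplier bound at a Slater point, which is also the bound used in \cite{KSGM}.

\begin{lemma}[Multiplier test]\label{lem:test}
Suppose that $\Sigma$ attains the infimum in \eqref{eq:q} and $c(\Sigma)=r$. Then $\Sigma$ solves \eqref{eq:lmo}, the scalar $\gamma$ maximizes $q$, and $\gamma r\le\ip{\Lambda}{\hS-\Sigma}$.
\end{lemma}

\subsection{Frobenius norm}
Take $c(\Sigma)=\nF{\Sigma-\hS}^2$ and $r=\varepsilon^2$.

\begin{proposition}[Frobenius oracle \& Lipschitz bound]\label{prop:fro}
Let $\Sigma_\gamma\coloneqq\big(\hS-\frac1{2\gamma}\Lambda\big)_+$.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item If the equation $c(\Sigma_\gamma)=\varepsilon^2$ has a root $\gamma^\star>0$, then $\Sigma_{\gamma^\star}$ solves \eqref{eq:lmo}, the root maximizes $q$, and $\gamma^\star\le\nF\Lambda/(2\varepsilon)$. Otherwise, $\Sigma_\gamma\in\B$ for all $\gamma>0$, and every limit point as $\gamma\downarrow0$ solves \eqref{eq:lmo}.
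\item $\Lip\le\varepsilon+\nF\hS$.
\end{enumerate}
\end{proposition}

\subsection{Kullback--Leibler divergence}
Assume $\hS\succ0$, and take $r=\varepsilon$ and
\[
c(\Sigma)=\KL(\Sigma\|\hS)\coloneqq\tfrac12\big(\Tr(\Sigma\hS^{-1})-n-\log\det(\Sigma\hS^{-1})\big).
\]
Put $\rho\coloneqq\sqrt{6\varepsilon}$ if $\varepsilon\le\frac1{24}$, and $\rho\coloneqq6\varepsilon+\frac14$ otherwise.

\begin{proposition}[KL oracle \& Lipschitz bound]\label{prop:kl}
Let $H\coloneqq\hS^{1/2}\Lambda\hS^{1/2}$ and $\gamma_0\coloneqq\max\{0,2\lambda_{\max}(-H)\}$. For $\gamma>\gamma_0$, let $\Sigma_\gamma\coloneqq\big(\hS^{-1}+\frac2\gamma\Lambda\big)^{-1}$.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item The equation $c(\Sigma_\gamma)=\varepsilon$ has a root $\gamma^\star>\gamma_0$. For any such root, $\Sigma_{\gamma^\star}$ solves \eqref{eq:lmo} and $\gamma^\star\le\rho\|H\|_*/\varepsilon$.
\item $\Lip\le(1+\rho)\nF\hS$.
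\end{enumerate}
\end{proposition}

The formula for $\Sigma_\gamma$ goes back to \cite{CFZ}. The constant $\rho$ and the scalar estimate behind it come from \cite{KSGM}, whose Lipschitz bound has $1+n\rho$ in place of $1+\rho$.

\subsection{Gelbrich distance}
Put $R\coloneqq\hS^{1/2}$, and take $r=\varepsilon^2$ and
\[
c(\Sigma)=\Gel^2(\Sigma,\hS)\coloneqq\Tr\big(\Sigma+\hS-2(R\Sigma R)^{1/2}\big).
\]
We use the known Procrustes formula \cite{BJL} (see also \cite[Lemma 1.1]{NK}),
\begin{equation}\label{eq:procrustes}
\Gel(\Sigma,\hS)=\min\big\{\nF{Y-R}:YY^\top=\Sigma\big\}.
\end{equation}
It holds because the admissible matrices are $Y=\Sigma^{1/2}Q$ with $Q$ orthogonal, and $\max_Q\Tr(R\Sigma^{1/2}Q)=\|R\Sigma^{1/2}\|_*=\Tr\big((R\Sigma R)^{1/2}\big)$.

\begin{proposition}[Gelbrich oracle \& Lipschitz bound]\label{prop:gel}
Let $\gamma_0\coloneqq\max\{0,\lambda_{\max}(-\Lambda)\}$. For $\gamma>\gamma_0$, let $Y_\gamma\coloneqq\gamma(\gamma I+\Lambda)^{-1}R$.
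\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item If the equation $\nF{Y_\gamma-R}=\varepsilon$ has a root $\gamma^\star>\gamma_0$, then $Y_{\gamma^\star}Y_{\gamma^\star}^\top$ solves \eqref{eq:lmo}. The root satisfies $\gamma^\star\le\nF\Lambda(\|R\|+\varepsilon)/\varepsilon$ and is the unique maximizer on $(\gamma_0,\infty)$ of
\[
q(\gamma)=\gamma\big(\ip{I-\gamma(\gamma I+\Lambda)^{-1}}{\hS}-\varepsilon^2\big).
\]
\item Otherwise, $Y_\circ\coloneqq\lim_{\gamma\downarrow\gamma_0}Y_\gamma$ exists, and $YY^\top$ solves \eqref{eq:lmo} for the following $Y$. If $\gamma_0=0$, take $Y=Y_\circ$. If $\gamma_0>0$, take $Y=Y_\circ+svv^\top$, where $v$ is a unit null vector of $\gamma_0I+\Lambda$ and $s$ is chosen so that $\nF{Y-R}=\varepsilon$.
\item Every $\Sigma\in\B$ satisfies $\nF{\Sigma-\hS}\le(2\|R\|+\varepsilon)\Gel(\Sigma,\hS)$. Hence $\Lip\le(2\|R\|+\varepsilon)\varepsilon+\nF\hS$.
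\end{enumerate}
\end{proposition}

The closed form in (i) is due to \cite{NSKM}, from which \cite{KSGM} quotes it. By \eqref{eq:procrustes}, the LMO is a trust region problem in $Y$, and (ii) covers its interior case and its classical ``hard case'' \cite{MS}.

\section{Examples}\label{sec:ex}

\subsection{Infeasible initial condition}
Let $n=1$ and $\B=[1,3]$, so that $\K=(-\infty,0]$ and $J^\star=0$. From $\Lambda_1=1$, algorithm \eqref{eq:alg} produces $\Lambda_t=0$ for all $t\ge2$. Thus $\overline\Lambda_T=1/T$ and $\overline\Sigma_T=1$, and the middle term of \eqref{eq:bound} equals $-1/T<0$.

\subsection{Exceptional cases of the oracles}
The cases without a root in Propositions~\ref{prop:fro} and~\ref{prop:gel} are not listed in \cite{KSGM}, but they occur already for $n=1$. For the Frobenius ball with $\hS=\Lambda=1$ and $\varepsilon=2$, the concave function $q$ equals $-3\gamma$ on $(0,\frac12]$, so it has no positive maximizer. For the Gelbrich ball with $\hS=0$ and $\Lambda=-1$, every $Y_\gamma$ vanishes, whereas $O(\Lambda)=\varepsilon^2$.

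\section{Conclusion and Future Direction}
The guarantees of the saddle point algorithm follow from a separating hyperplane, a telescoping sum, and a complementarity identity. The last of these makes the inner rate explicit and valid for every input. As in \cite{KSGM}, the outer bound assumes exact projections. A natural next step is to use \eqref{eq:rate} to choose the number of inner cycles and to bound the total number of eigendecompositions.

\appendix
\section{Technical Proofs}\label{app}

\subsection{The main result}

\begin{proof}[Proof of Proposition~\ref{prop:saddle}]
The feasible set of \eqref{eq:primal} is nonempty and compact. Let $(L^\star,D^\star)$ be a minimizer and put $\Sigma^\star=L^\star+D^\star$. For $\Lambda\in\K$ we have $\ip\Lambda{L^\star}\le\Tr(L^\star)$ and $\ip\Lambda{D^\star}\le0$, so $g(\Lambda)\le\ip\Lambda{\Sigma^\star}\le J^\star$. It remains to find $\Lambda^\star\in\K$ with $g(\Lambda^\star)\ge J^\star$. If $J^\star=0$, take $\Lambda^\star=0$. Assume now that $J^\star>0$.

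Let $\mathcal V$ be the sum of the ranges of the matrices in $\B$, and let $\mathbb W$ be the space of symmetric matrices with range in $\mathcal V$. Averaging finitely many elements of $\B$ whose ranges span $\mathcal V$ gives a matrix $\Sigma_0\in\B$ that is positive definite on $\mathcal V$. The convex set
\[
\mathbb A\coloneqq\mathbb W\cap\{L+D:\ L\in\Sp,\ D\in\Dp,\ \Tr(L)<J^\star\}
\]
contains $0$ and is disjoint from $\B$. Separating the two sets in $\mathbb W$ gives a nonzero $\Lambda\in\mathbb W$ with
\[
\ip\Lambda A\le g(\Lambda)\qquad\text{for all }A\in\mathbb A .
\]
The choice $A=0$ gives $\ip\Lambda{\Sigma_0}\ge0$, so $\Lambda$ has a positive eigenvalue. Scale $\Lambda$ so that $\lambda_{\max}(\Lambda)=1$, with unit eigenvector $v\in\mathcal V$. The choice $A=svv^\top$ with $s\uparrow J^\star$ gives $g(\Lambda)\ge J^\star$. For each coordinate vector $e_i\in\mathcal V$, the choice $A=se_ie_i^\top$ with $s\to\infty$ gives $\Lambda_{ii}\le0$.

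Finally, the orthogonal projector $P$ onto $\mathcal V^\perp$ has $P_{ii}>0$ whenever $e_i\notin\mathcal V$. Hence $\Lambda^\star\coloneqq\Lambda-sP$ lies in $\K$ for large $s$. Since $\ip P\Sigma=0$ on $\B$, we have $g(\Lambda^\star)=g(\Lambda)\ge J^\star$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:outer}]
By \eqref{eq:firm} and \eqref{eq:saddle},
\[
\nF{\Lambda_{t+1}-\Lambda^\star}^2\le\nF{\Lambda_t+\delta\Sigma_t-\Lambda^\star}^2
\le\nF{\Lambda_t-\Lambda^\star}^2+2\delta\big(\ip{\Lambda_t}{\Sigma_t}-J^\star\big)+\delta^2\Lip^2 .
\]
The definition of the oracle gives $\ip{\Lambda_t}{\Sigma_t}\le\ip{\Lambda_t}{\overline\Sigma_T}$. Summing over $t=1,\dots,T$ and dividing by $2\delta T$ proves the upper bound. For the lower bound, note that $\ip{\overline\Lambda_T}{\overline\Sigma_T}\le\frac1T\sum_{t}\ip{\Lambda_t}{\Sigma^\star}$. By \eqref{eq:saddle}, the terms with $t\ge2$ are at most $J^\star$, and the first is at most $J^\star+\Lip\nF{\Lambda_1-\Pi_\K[\Lambda_1]}$.
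\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dykstra}]
\emph{The recursion and its fixed point.} This step is the standard dual description of Dykstra's algorithm \cite{Han,GM}. The two projections are
\[
\Pi_{\Sone}[A]=A-\Diag(A)_+,\qquad \Pi_{\Stwo}[A]=A-(A-I)_+ .
\]
Write $D_k=Z_1^k$, $L_k=Z_2^k$, and $U_k=U_2^k$. The cycle \eqref{eq:dykstra} preserves the sum $U_k+D_k+L_k=M$, so it projects $M-L_{k-1}$ onto $\Sone$ and then $M-D_k$ onto $\Stwo$. Thus, for $k\ge1$,
\[
D_k=\Diag(M-L_{k-1})_+,\qquad L_k=(M-D_k-I)_+,\qquad I-U_k=(I+D_k-M)_+ .
\]
The function $\frac12\nF{M-L-D}^2+\Tr(L)$ has compact sublevel sets on $\Sp\times\Dp$, so it has a minimizer $(L,D)$. Minimizing in each variable separately, and completing the square in $L$, gives
\[
D=\Diag(M-L)_+,\qquad L=(M-D-I)_+ .
\]
Hence $V\coloneqq M-L-D$ equals both $\Pi_{\Sone}[M-L]$ and $\Pi_{\Stwo}[M-D]$. It therefore lies in $\K$ and satisfies $\ip D{\Lambda-V}\le0$ and $\ip L{\Lambda-V}\le0$ for all $\Lambda\in\K$. Adding these inequalities shows that $V=U$.

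\smallskip
\emph{The key identity.} Put $X\coloneqq I-U=(I+D-M)_+$ and $E\coloneqq U_k-U$. The positive and negative parts of a matrix have product zero, so $LX=0$ and $L_k(X-E)=0$. Multiplying $D-D_k=E+L_k-L$ on the right by $X$ gives
\begin{equation}\label{eq:key}
(D-D_k)X=EX+L_kE .
\end{equation}
The matrix $D-D_k$ is diagonal, and $X_{ii}\ge1$ because $U\in\Sone$. The diagonal of the left side of \eqref{eq:key} alone therefore has Frobenius norm at least $\nF{D-D_k}$. On the right, $0\preceq D\preceq\Diag(M)_+$ gives $\|X\|\le1+2\|M\|$, and $M-D_k-I\preceq M$ gives $\|L_k\|\le\|M\|$. Consequently,
\begin{equation}\label{eq:eb}
\nF{D_k-D}\le\kappa\,\nF{U_k-U}.
\end{equation}

\smallskip
\emph{The contraction.} Applying \eqref{eq:firm} to $\Stwo$ and then to $\Sone$ yields
\begin{align*}
\nF{U_k-U}^2+\nF{L_k-L}^2&\le\nF{D_k-D}^2,\\
\nF{U_1^{k+1}-U}^2+\nF{D_{k+1}-D}^2&\le\nF{L_k-L}^2 .
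\end{align*}
Thus the left side of \eqref{eq:rate} is at most $\nF{D_k-D}^2$, and by \eqref{eq:eb},
\[
\nF{D_{k+1}-D}^2\le\nF{D_k-D}^2-\nF{U_k-U}^2\le(1-\kappa^{-2})\nF{D_k-D}^2 .
\]
Whenever $L_{j-1}\succeq0$, the diagonal matrices $D_j$ and $D$ both lie between $0$ and $\Diag(M)_+$, so $\nF{D_j-D}\le\nF{\Diag(M)_+}$. This applies with $j=1$ for the standard start and with $j=2$ for any start, which proves both claims.
\end{proof}

\subsection{The special oracles}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
For every $\gamma'>0$, we have $q(\gamma')\le g(\Lambda)\le\ip\Lambda\Sigma=q(\gamma)\le\ip\Lambda\hS-\gamma r$. Taking $\gamma'=\gamma$ shows that $\ip\Lambda\Sigma=g(\Lambda)$. The other two claims can be read off the chain.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fro}]
Completing the square shows that $\Sigma_\gamma$ attains \eqref{eq:q}, and \eqref{eq:firm} gives $\nF{\Sigma_\gamma-\hS}\le\nF\Lambda/(2\gamma)$. Together with Lemma~\ref{lem:test}, this settles the case of a root. If there is no root, continuity forces $\Sigma_\gamma\in\B$ for all $\gamma>0$, and we let $\gamma\downarrow0$ in
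\begin{equation}\label{eq:limit}
\ip\Lambda{\Sigma_\gamma}\le q(\gamma)+\gamma r\le g(\Lambda)+\gamma r .
\end{equation}
Part (ii) is the triangle inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kl}]
Let $\Sigma\in\B$, and let $s_1,\dots,s_n$ be the eigenvalues of $S\coloneqq\hS^{-1/2}\Sigma\hS^{-1/2}$. Then $2c(\Sigma)=\sum_i(s_i-1-\log s_i)$ is a sum of nonnegative terms, so
\[
2\varepsilon\ge s_i-1-\log s_i\ge\int_0^{|s_i-1|}\frac{x}{1+x}\,dx\ge\frac13\int_0^{|s_i-1|}\min\{2x,1\}\,dx .
\]
The last expression is strictly increasing in $|s_i-1|$ and equals $2\varepsilon$ at $|s_i-1|=\rho$. Hence $\|S-I\|\le\rho$. This gives $0\preceq\Sigma\preceq(1+\rho)\hS$, which proves (ii). It also gives $\ip\Lambda{\hS-\Sigma}=\ip H{I-S}\le\rho\|H\|_*$.

For $\gamma>\gamma_0$, the gradient $\Lambda+\frac\gamma2(\hS^{-1}-\Sigma^{-1})$ of the convex objective in \eqref{eq:q} vanishes at $\Sigma_\gamma\succ0$. For this matrix, $s_i=\gamma/(\gamma+2\lambda_i(H))$. All $s_i$ tend to $1$ as $\gamma\to\infty$. Since $H\neq0$, some $s_i$ tends to $0$ or $\infty$ as $\gamma\downarrow\gamma_0$. Thus $c(\Sigma_\gamma)$ takes the value $\varepsilon$, and Lemma~\ref{lem:test} proves (i).
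\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gel}]
By \eqref{eq:procrustes},
\[
q(\gamma)=\inf_Y\ \ip{Y}{\Lambda Y}+\gamma\big(\nF{Y-R}^2-\varepsilon^2\big),
\]
and for any minimizer $Y$, the matrix $YY^\top$ attains \eqref{eq:q} with $c(YY^\top)=\nF{Y-R}^2$. For positive $\gamma\ge\gamma_0$ this quadratic is convex, so its minimizers are the solutions of
\begin{equation}\label{eq:stat}
\Lambda Y=\gamma(R-Y).
\end{equation}
For $\gamma>\gamma_0$ the only solution is $Y_\gamma$, and substitution gives the stated formula for $q$.

(i) At a root $\gamma^\star$, Lemma~\ref{lem:test} applies. Taking norms in \eqref{eq:stat} gives $\gamma^\star\varepsilon\le\nF\Lambda(\|R\|+\varepsilon)$. The value of the quadratic at $Y_{\gamma^\star}$ does not depend on $\gamma$. So if $\gamma>\gamma_0$ also maximizes $q$, then $Y_{\gamma^\star}$ solves \eqref{eq:stat} for this $\gamma$. Since $Y_{\gamma^\star}\ne R$, it follows that $\gamma=\gamma^\star$.

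(ii) We have $Y_\gamma\to R$ as $\gamma\to\infty$. In the absence of a root, therefore, $\nF{Y_\gamma-R}<\varepsilon$ for all $\gamma>\gamma_0$. The entries of $Y_\gamma$ are then bounded rational functions of $\gamma$, so $Y_\circ$ exists and $\nF{Y_\circ-R}\le\varepsilon$. If $\gamma_0=0$, apply \eqref{eq:limit} with $\Sigma_\gamma=Y_\gamma Y_\gamma^\top$. If $\gamma_0>0$, every matrix $Y_\circ+svv^\top$ solves \eqref{eq:stat} at $\gamma_0$. One of them has distance $\varepsilon$ from $R$, and Lemma~\ref{lem:test} applies.

(iii) By \eqref{eq:procrustes}, we can write $\Sigma=(R+\Delta)(R+\Delta)^\top$ with $\nF\Delta=\Gel(\Sigma,\hS)\le\varepsilon$. Then
\[
\nF{\Sigma-\hS}=\nF{R\Delta^\top+\Delta R+\Delta\Delta^\top}\le(2\|R\|+\varepsilon)\nF\Delta.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ber} D.~P. Bertsekas. \emph{Convex Optimization Algorithms}. Athena Scientific, 2015.

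\bibitem{BJL} R.~Bhatia, T.~Jain, and Y.~Lim. On the Bures--Wasserstein distance between positive definite matrices. \emph{Expo. Math.}, 37(2):165--191, 2019.

\bibitem{BD} J.~P. Boyle and R.~L. Dykstra. A method for finding projections onto the intersection of convex sets in Hilbert spaces. In \emph{Advances in Order Restricted Statistical Inference}, pages 28--47. Springer, 1986.

\bibitem{CFZ} V.~Ciccone, A.~Ferrante, and M.~Zorzi. Factor models with real data: a robust estimation of the number of factors. \emph{IEEE Trans. Automat. Control}, 64(6):2412--2425, 2019.

\bibitem{GM} N.~Gaffke and R.~Mathar. A cyclic projection algorithm via duality. \emph{Metrika}, 36:29--54, 1989.

\bibitem{GS} Y.~Gao and D.~Sun. Calibrating least squares semidefinite programming with equality and inequality constraints. \emph{SIAM J. Matrix Anal. Appl.}, 31(3):1432--1457, 2009.

\bibitem{Han} S.-P. Han. A successive projection method. \emph{Math. Program.}, 40:1--14, 1988.

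\bibitem{Hig} N.~J. Higham. Computing the nearest correlation matrix---a problem from finance. \emph{IMA J. Numer. Anal.}, 22(3):329--343, 2002.

\bibitem{KSGM} S.~Khodakaramzadeh, S.~Shafiee, G.~de Albuquerque Gleizer, and P.~Mohajerin Esfahani. A saddle point algorithm for robust data-driven factor model problems. arXiv:2506.09776, 2025.

\bibitem{Mal} J.~Malick. A dual approach to semidefinite least-squares problems. \emph{SIAM J. Matrix Anal. Appl.}, 26(1):272--284, 2004.

\bibitem{MS} J.~J. Mor\'e and D.~C. Sorensen. Computing a trust region step. \emph{SIAM J. Sci. Stat. Comput.}, 4(3):553--572, 1983.

\bibitem{NSKM} V.~A. Nguyen, S.~Shafieezadeh-Abadeh, D.~Kuhn, and P.~Mohajerin Esfahani. Bridging Bayesian and minimax mean square error estimation via Wasserstein distributionally robust optimization. \emph{Math. Oper. Res.}, 48(1):1--37, 2023.

\bibitem{NK} S.~Nietert and D.~Kuhn. Regret-optimal Wasserstein-robust linear regression. arXiv:2610.42109, 2026.

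\bibitem{NP} V.~Noferini and F.~Poloni. Matrix nearness problems revisited. arXiv:2610.40313, 2026.

\bibitem{QS} H.~Qi and D.~Sun. A quadratically convergent Newton method for computing the nearest correlation matrix. \emph{SIAM J. Matrix Anal. Appl.}, 28(2):360--385, 2006.

\bibitem{WP} X.~Wang and T.~K. Pong. Convergence rate analysis of a Dykstra-type projection algorithm. \emph{SIAM J. Optim.}, 34(1), 2024. arXiv:2301.03026.

\end{thebibliography}

\end{document}
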